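# A second-order minimax penalty for histogram selection in heteroscedastic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arlot and Massart [AM08] proved that twice the minimal penalty selects a regressogram whose loss is at most $1+(\ln n)^{-1/5}$ times that of the oracle. Their result leaves open how small the second term can be, and whether this penalty makes it smallest. We answer both questions in the worst-case sense.

Consider $M\to\infty$ lower-regular partitions, with $M$ at most polynomial in $n$. Assume that the responses are bounded, that the noise level lies between a positive constant and a known $\bar\sigma$, and that the best risk $r/n$ satisfies $n^a\le r\le n^{1-a}$ for some $a>0$. Assume also that the nearly optimal models approximate the regression function uniformly. We construct a randomized data-driven penalty whose risk is at most $1+(2\sqrt2+o(1))\bar\sigma\sqrt{\ln M/r}$ times the expected loss of the oracle. No selection rule has a smaller constant over this class of problems. For twice the minimal penalty and $r=O(n^{2/3})$, the exact worst-case constant is $4$.

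*Keywords and phrases:* model selection, slope heuristics, overpenalization, second-order optimality, heteroscedastic data, histogram.

## 1. Introduction

Penalization selects a model by minimizing the empirical risk plus a complexity term. The selected estimator $\widehat s_{\widehat m}$ is called efficient when its excess loss satisfies

$$\mathbb E\,\ell(s,\widehat s_{\widehat m})\le(1+\epsilon_n)\,\mathbb E\inf_m\ell(s,\widehat s_m)\tag{1}$$

with $\epsilon_n\to0$. The efficiency of Mallows' $C_p$ goes back to Shibata [Shi81] and Li [Li87]. In Gaussian regression, Birgé and Massart [BM07] found that doubling the minimal penalty gives an efficient one. Arlot and Massart [AM08] established this slope heuristics for histograms with a random design and heteroscedastic noise, with $\epsilon_n=(\ln n)^{-1/5}$. Saumard [Sau13] treated piecewise polynomials, and Navarro and Saumard [NS17] strongly localized bases, the latter with $\epsilon_n=O((\ln n)^{-1/4})$. Resampling penalties for histograms are efficient too [Arl09].

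Efficient procedures differ through $\epsilon_n$, about which less is known. Write $r/n$ for the best risk in the family. For a fixed design and homoscedastic Gaussian noise, [Arl19, Thm. 1] gives $\epsilon_n$ of order $\sqrt{\ln n/r}$, with a large constant. Cross-validation procedures are compared through their variances in [AL16], and through a local approximation in [Mai21]. Simulations suggest that some overpenalization helps, and choosing its amount is an open problem in [Arl19, Sect. 8.4]. We know of no earlier determination of the best constant in $\epsilon_n$ over all selection rules.

We determine it for families of $M$ histogram models. Under the assumptions of [AM08], and given an upper bound $\bar\sigma$ on the noise level, we construct a penalty for which

$$\epsilon_n=\frac{2\sqrt2\,(\bar\sigma+\omega)\sqrt{\ln M}+O(1)}{\sqrt r}.$$

Here $\omega$ is the sup-norm approximation error of the nearly optimal models. When $\omega\to0$ and $M\to\infty$, no rule improves on $2\sqrt2$ in the worst case. Twice the minimal penalty, leave-one-out cross-validation and all penalties depending only on the dimension have a worst-case constant of at least $4$. The gain comes from overpenalizing each model by an independent random amount, whose law is designed to cancel the selection bias.

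Several ingredients come from elsewhere. Random perturbations are classical in online learning [KV05], and were analysed through their hazard rate in [ALT15]. Russo and Zou [RZ16] use randomization against selection bias. Integration by parts against data-dependent weights follows Leung and Barron [LB06], and our scale estimate uses the $Q$-aggregation functional [DRXZ14]. The Gaussian approximation follows the method of [CCK13]; see [IK25] for $U$-statistics. The reduction to testing is the usual one for selectors [JRT08].

Section 2 sets the notation and Section 3 states the results. Section 4 describes the algorithm. The Appendix contains the proofs.

## 2. Framework

### 2.1. Regression

The data $(X_i,Y_i)_{i\le n}$ are i.i.d. with law $P$ and empirical measure $P_n$. We write

$$Y_i=s(X_i)+\xi_i,\qquad \mathbb E[\xi_i\mid X_i]=0,\qquad \mathbb E[\xi_i^2\mid X_i]=\sigma^2(X_i).$$

The contrast is $\gamma(t)(x,y)=(t(x)-y)^2$ and the excess loss is $\ell(s,t)=\mathbb E(t(X)-s(X))^2$. On a model $S_m$, let $s_m$ minimize $P\gamma$ and let $\widehat s_m$ minimize $P_n\gamma$.

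### 2.2. Ideal model selection

A penalty selects

$$\widehat m\in\arg\min_{m\in\mathcal M_n}\{P_n\gamma(\widehat s_m)+\mathrm{pen}(m)\}.\tag{2}$$

The ideal penalty $(P-P_n)\gamma(\widehat s_m)$ is the sum of a centered term and of

$$p_1(m)=P(\gamma(\widehat s_m)-\gamma(s_m)),\qquad p_2(m)=P_n(\gamma(s_m)-\gamma(\widehat s_m)).$$

In [AM08], the minimal penalty is $\mathbb Ep_2$, and $2\mathbb Ep_2$ is efficient because $p_1\approx p_2$.

Informally, this approximation also explains what is lost at second order. The terms $p_1$ and $p_2$ share their fluctuations, but $p_1$ is added to the loss while $p_2$ is subtracted from the criterion. Among models of equal risk, (2) therefore favours those with the largest estimation error.

### 2.3. Histograms

From now on, $S_m$ consists of the functions that are constant on each cell of a partition $(I_\lambda)_{\lambda\in\Lambda_m}$ with $D_m$ cells. Let $N_\lambda$ be the number of design points in $I_\lambda$, and set

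$$p_\lambda=\mathbb P(X\in I_\lambda),\qquad v_\lambda=\mathrm{Var}(Y\mid X\in I_\lambda),\qquad V_m=\sum_{\lambda\in\Lambda_m}v_\lambda,$$

$$r_m=n\ell(s,s_m)+V_m,\qquad r=\min_m r_m,\qquad \omega=\max_{m:\,r_m\le2r}\|s-s_m\|_\infty .$$

With $\widehat v_\lambda$ the unbiased sample variance of the responses in $I_\lambda$, define

$$\mathrm{pen}_{\rm loo}(m)=\frac1n\sum_{\lambda\in\Lambda_m}\Big(2+\frac1{N_\lambda-1}\Big)\widehat v_\lambda ,$$

and $\mathrm{pen}_{\rm loo}(m)=+\infty$ if some $N_\lambda\le1$. Then $\mathrm{crit}_{\rm loo}(m)=P_n\gamma(\widehat s_m)+\mathrm{pen}_{\rm loo}(m)$ is the leave-one-out criterion.

As in [AM08], models with an empty cell are excluded from (1) and (2). If $\mathrm{pen}_{\rm loo}$ is infinite for every model, we set all losses to zero. Under our assumptions, this event is less likely than any power of $1/n$.

## 3. Theoretical results

We use the following assumptions.

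- **(P1)** $2\le M:=\mathrm{Card}(\mathcal M_n)\le c_{\mathcal M}n^{\alpha_{\mathcal M}}$.
- **(Ab)** $|Y|\le A$.
- **(An)** $0<\sigma_{\min}\le\sigma(X)\le\bar\sigma$.
- **(Ar)** $D_m\min_{\lambda\in\Lambda_m}p_\lambda\ge c_{\rm r}>0$ for every $m$.
- **(Ao)** $n^a\le r\le n^{1-a}$ for some $a>0$.

Below, $K$ and $n_0$ depend only on the constants in these assumptions.

### 3.1. Optimal penalties

The first ingredient of the penalty is a scale. For a probability vector $q$ on the models with finite $\mathrm{pen}_{\rm loo}$, put $\widehat s_q=\sum_mq_m\widehat s_m$. Define

$$\widehat R=\max_q\ \sum_mq_m\Big[P_n(\widehat s_m-\widehat s_q)^2-2\big(\mathrm{crit}_{\rm loo}(m)-\min\mathrm{crit}_{\rm loo}\big)\Big]\ \ge0.\tag{3}$$

The second ingredient is a perturbation. Let $(E_m)$ be independent standard exponential variables, independent of the data, and set

$$T_m=g^{-1}\big(\ln(ME_m)\big),\qquad g(t)=t+\tfrac12(t_+)^2 .\tag{4}$$

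A typical $T_m$ is about $\sqrt{2\ln M}$, while the smallest is of order one. The penalty is

$$\mathrm{pen}(m)=\mathrm{pen}_{\rm loo}(m)+2\bar\sigma\sqrt{\widehat R/n}\;T_m .\tag{5}$$

**Theorem 1.** *Assume (P1), (Ab), (An), (Ar) and (Ao), and let $n\ge n_0$. The model selected with the penalty (5) satisfies (1) with*

$$\epsilon_n=\frac{2\sqrt2\,(\bar\sigma+\omega)\sqrt{\ln M}+K}{\sqrt r}.$$

*Moreover, with probability at least $1-n^{-2}$,*

$$\ell(s,\widehat s_{\widehat m})\le\Big(1+\frac{K\ln n}{\sqrt r}\Big)\inf_m\ell(s,\widehat s_m).$$

These assumptions are weaker than those of [AM08, Thm. 1].

- The upper bound in (An) always holds with $\bar\sigma=A$.
- [AM08] assumes that the bias lies between multiples of $D_m^{-\beta_1}$ and $D_m^{-\beta_2}$, and that some $D_m$ is of order $\sqrt n$. Then $r$ lies between multiples of $n^{1/(1+\beta_1)}$ and $n^{1-(\beta_2\wedge1)/2}$, so (Ao) holds for large $n$.
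- One always has $\omega\le2A$. Under the assumptions of [AM08], Theorem 1 thus gives $\epsilon_n=O(n^{-1/(2+2\beta_1)}\sqrt{\ln n})$.

The term $\omega$ vanishes in the limit if, for instance, $s$ is uniformly continuous and the mesh of the models with $r_m\le2r$ tends to zero.

### 3.2. Twice the minimal penalty

**Theorem 2.** *Under the assumptions of Theorem 1, the model selected with $\mathrm{pen}=2\mathbb Ep_2$ satisfies (1) with*

$$\epsilon_n=\frac{(4\bar\sigma+2\sqrt2\,\omega)\sqrt{\ln M}+K}{\sqrt r}+\frac{Kr}n .$$

*The same holds for $\mathrm{pen}_{\rm loo}$, without the term $Kr/n$.*

### 3.3. Lower bounds

**Theorem 3.** *Let $M\to\infty$ satisfy (P1), and let $n^a\le\rho_n\le n^{1-a}$. There are families of $M$ histogram models and distributions as in (i) and (ii) below. For large $n$, all of them satisfy (Ab), (An) and (Ar) with $A=\bar\sigma=1$ and $\sigma_{\min}=c_{\rm r}=1/2$, and they have $r\sim\rho_n$ and $\omega\to0$.*

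*(i) For one family and one distribution, (1) forces*

$$\epsilon_n\ge(4-o(1))\sqrt{\ln M/\rho_n}$$

*for $2\mathbb Ep_2$, for $\mathrm{pen}_{\rm loo}$, and for every finite, possibly data-driven, penalty that depends on $m$ only through $D_m$.*

*(ii) For one family and $M$ distributions, any selection rule, randomized or not, that satisfies (1) under all of them has*

$$\epsilon_n\ge(2\sqrt2-o(1))\sqrt{\ln M/\rho_n}.$$

### 3.4. Comments

Theorems 1 and 3(ii) identify the minimax constant as $2\sqrt2$ when $\omega\to0$, for every growth of $M$ and $r$ allowed in Theorem 3. In the example of Theorem 3(i), the penalty (5) divides the excess over the oracle by at least $\sqrt2-o(1)$. No recalibration of a dimension-based penalty can do this.

These are worst-case statements. The examples of Theorem 3 use partitions of a high-dimensional cube, and smaller values of $\epsilon_n$ may be attainable for particular families. We do not claim that (5) beats $2\mathbb Ep_2$ for every distribution. The lower bounds concern selection only, and do not apply to mixtures of estimators.

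## 4. Practical use

**Algorithm 1.**

1. Compute $\widehat s_m$ and $\mathrm{crit}_{\rm loo}(m)$ for every $m$.
2. Compute $\widehat R$ by maximizing the concave quadratic function (3) over the simplex.
3. Draw $(T_m)$ as in (4). Here $g^{-1}(y)=y$ for $y\le0$, and $g^{-1}(y)=\sqrt{1+2y}-1$ for $y>0$.
4. Select the minimizer of $\mathrm{crit}_{\rm loo}(m)+2\bar\sigma(\widehat R/n)^{1/2}T_m$.

The only input is $\bar\sigma$. Neither $r$ nor the shape of the ideal penalty has to be known. For homoscedastic noise of level $\sigma$, one may use $\widehat\sigma=(\min\mathrm{crit}_{\rm loo})^{1/2}$ in step 4. Theorem 1 then holds with $\bar\sigma=\sigma$, as shown at the end of Sect. A.3.

## 5. Conclusion

For polynomial families of histograms under the above assumptions, twice the minimal penalty is efficient but not minimax at second order. A suitable random overpenalization is minimax when $\omega\to0$ and $M\to\infty$. It remains open whether a natural deterministic rule attains the same constant. Other open questions are how to dispense with $\bar\sigma$ under heteroscedasticity at no cost, and how to treat general linear models.

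## Appendix A: Proofs

### A.1. Conventions and notations

The letter $L$ denotes a constant that depends on those in the assumptions and may change between occurrences. We take $n$ large and put $\theta=n^{-a/3}$. By (Ao), for every fixed $k$,

$$\big(r^{-1/2}+(r/n)^{1/2}\big)(\ln n)^k=o(\theta).$$

"W.h.p." means with probability at least $1-n^{-k}$ for any fixed $k$, the constants being allowed to depend on $k$. Only models with $D_m\le n$ matter, so such statements hold simultaneously over models, pairs of models and cells.

Every variable that we integrate has a second moment bounded by a fixed power of $n$. Exceptional events therefore contribute $o(1)$ to expectations, and we omit them. We do the same for the conditional expectation $\mathbb E_X$ given the design, where the omitted terms have $L^1$ norm $o(1)$. Integrations by parts are always performed for a fixed design, with no truncation of $\xi$.

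Functions are identified with their vectors of values at the design points, and $\|\cdot\|$ is the Euclidean norm of $\mathbb R^n$. Let $\Pi_m$ be the orthogonal projector onto $S_m$, and let $\Pi_m^\circ$ be $\Pi_m$ with its diagonal set to zero. Put $\sigma_i=\sigma(X_i)$, $b_m=s-s_m$ and

$$Q_m=\langle\xi,\Pi_m^\circ\xi\rangle,\quad J_m=2\langle b_m,\xi\rangle,\quad U_m=\|b_m\|^2-n\ell(s,s_m),\quad y_m=\Pi_m^\circ\xi-b_m .$$

Given the design, the vectors $Q$ and $J$ are centered and uncorrelated. Expanding the squares gives

$$nP_n(\gamma(\widehat s_m)-\gamma(s))=n\ell(s,s_m)+U_m+J_m-np_2(m).\tag{6}$$

Let $\mathcal N=\{m:r_m\le(1+\theta)r\}$, and note that $D_m\le Lr_m$ by (An). For $m\in\mathcal N$, with $c_m$ the number given by Prop. 3, set

$$\Gamma_m=r_m+c_m+U_m+J_m-Q_m,\qquad W_m=2Q_m-J_m=2\langle\xi,y_m\rangle .$$

Extrema of these vectors are taken over $\mathcal N$. The coordinate $y_{m,i}$ does not depend on $\xi_i$, and

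$$|y_{m,i}|\le4A,\qquad \partial\Gamma_m/\partial\xi_i=-2y_{m,i}.\tag{7}$$

Finally, let $\mathrm{CV}_m=n(\mathrm{crit}_{\rm loo}(m)-P_n\gamma(s))$, and define the regret

$$\mathcal R=n\big(\ell(s,\widehat s_{\widehat m})-\inf_m\ell(s,\widehat s_m)\big).$$

The main proofs rely on Props. 2 and 3 and Lemmas 4 and 5. These are proved independently in Sects. A.6 and A.7.

### A.2. A general oracle inequality

**Proposition 1.** *W.h.p., the oracle lies in $\mathcal N$, $\ n\inf_m\ell(s,\widehat s_m)=r(1+O(\theta))$, and*

$$\mathbb E_X\min(\Gamma+W)\ge\mathbb E_X\min\Gamma-\sqrt r.\tag{8}$$

*Suppose that w.h.p. $\widehat m$ minimizes $\mathrm{crit}_{\rm loo}$, or the criterion with penalty $2\mathbb Ep_2$, up to $\sqrt r(\ln n)^2/n$. Then w.h.p. $\widehat m\in\mathcal N$ and*

$$\mathcal R\le\Gamma_{\widehat m}-\min\Gamma+L\sqrt{r\ln n}.\tag{9}$$

*Moreover,*

$$\mathbb E\mathcal R\le\mathbb E\big[\Gamma_{\widehat m}+W_{\widehat m}-\min(\Gamma+W)\big]+2\sqrt2\,\omega\sqrt{r\ln M}+L\sqrt r.\tag{10}$$

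*Proof.* Subtract $P_n\gamma(s)$ from either criterion and multiply by $n$. By (6) and Prop. 2, the result is at least $r_m(1-o(\theta))$. At a model with $r_m=r$, both this quantity and $n\ell(s,\widehat s_m)$ equal $r(1+o(\theta))$, by Prop. 3. Together with (16), this places $\widehat m$ and the oracle in $\mathcal N$.

On $\mathcal N$, (18) reads $n\ell(s,\widehat s_m)=\Gamma_m+W_m-U_m+O(\theta\sqrt r)$, and $Q_m,J_m,U_m$ are $O(\sqrt{r\ln n})$. This gives the order of the oracle loss, and (9).

Each $U_m$ is a centered sum of bounded independent variables, with variance at most $\omega^2(1+\theta)r$. The maximal form of Bernstein's inequality gives

$$2\,\mathbb E\max_{\mathcal N}|U_m|\le2\omega\sqrt{2(1+\theta)r\ln(2M)}+L\ln(2M),$$

and (10) follows.

For (8), put $x_m=r_m+c_m+U_m$, so that $\Gamma=x+J-Q$ and $\Gamma+W=x+Q$. Let $G,G'$ be independent centered Gaussian vectors with the conditional covariances of $Q$ and $J$. By Jensen's inequality and symmetry,

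$$\mathbb E_X\min(x+G'-G)\le\mathbb E_X\min(x-G)=\mathbb E_X\min(x+G).$$

Apply Lemma 4 to both ends, and note that $r^{1/3}\ln n=o(\sqrt r)$. ∎

Consequently, a bound $\mathbb E\mathcal R\le\Theta\sqrt r$ with $\Theta\le L\sqrt{\ln n}$ implies (1) with $\epsilon_n=(\Theta+L)/\sqrt r$.

### A.3. Proof of Thm. 1

Put $\widehat r=n\widehat R$ and $\widehat\kappa=2\bar\sigma\sqrt{\widehat r}$, so that $\widehat m$ minimizes $\mathrm{CV}_m+\widehat\kappa T_m$.

*Step 1: the scale.* We have $\widehat r=\max_q\widehat\Phi(q)$, where

$$\widehat\Phi(q)=\frac12\sum_{j,k}q_jq_k\|\widehat s_j-\widehat s_k\|^2-2\sum_jq_j(\mathrm{CV}_j-\min\mathrm{CV}).$$

Define $\Phi^\circ$ by replacing each squared distance by its expectation $\mathbb E_X$, and $\mathrm{CV}$ by the vector $\nu$ of (17). Then $r^\circ=\max\Phi^\circ\ge0$ depends only on the design.

Write $r(q)=\sum_jq_jr_j$. By (15), (17) and inequality (T) of Sect. A.6, w.h.p. $|\widehat\Phi(q)-\Phi^\circ(q)|\le L\theta\,r(q)$ for all $q$. The first term of $\widehat\Phi$ is at most $\sum_jq_j\|\widehat s_j-s\|^2\le(1+\theta)r(q)$. Also $\mathrm{CV}_j\ge(1-\theta)r_j$ and $\min\mathrm{CV}\le(1+\theta)r$. Hence both functions are bounded above by

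$$(2+L\theta)r-(1-L\theta)\,r(q).$$

Their maxima are nonnegative, so their maximizers satisfy $r\le r(q)\le3r$. It follows that w.h.p.

$$|\widehat r-r^\circ|\le L\theta r,\qquad r^\circ\le(1+L\theta)r.\tag{11}$$

On $\mathcal N$ we have $\mathrm{CV}_j-\min\mathrm{CV}\le L\theta r$. Using (20), we get w.h.p., for every $q$ supported on $\mathcal N$,

$$\frac12\sum_{j,k}q_jq_k\|y_j-y_k\|^2\le r^\circ+L\theta r.\tag{12}$$

By (11) and Lemma 5(e), $\widehat\kappa\max|T_m|\le L\sqrt r\ln n$ w.h.p. Thus Prop. 1 applies, and (19) gives $\Gamma_{\widehat m}-\min\Gamma\le L\sqrt r\ln n$. With (9), this proves the statement in probability.

It remains to bound the bracket in (10). We distinguish two kinds of designs.

*Step 2: designs with $r^\circ<\theta^{1/2}r$.* Apply (12) with $q$ uniform on $\{j,k\}\subset\mathcal N$, and then (T). This gives

$$\sigma_{\min}^2\|\Pi_j^\circ-\Pi_k^\circ\|_F^2+\|b_j-b_k\|^2\le\mathbb E_X\|y_j-y_k\|^2\le L\theta^{1/2}r .$$

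By (HW) and Hoeffding's inequality, $|W_j-W_k|\le L\theta^{1/4}\sqrt{r\ln n}$ w.h.p. Since $\widehat\kappa\le L\theta^{1/4}\sqrt r$, we also have $\Gamma_{\widehat m}-\min\Gamma\le L\theta^{1/4}\sqrt r\ln n$. The bracket in (10) is therefore $o(\sqrt r)$.

*Step 3: freezing the scale when $r^\circ\ge\theta^{1/2}r$.* Let $\kappa=2\bar\sigma\sqrt{r^\circ}$, and let $\widetilde m$ minimize $\Gamma_m+\kappa T_m$ over $\mathcal N$. We have $\kappa\ge\theta^{1/4}\sqrt r/L$, and (11) gives $|\widehat\kappa-\kappa|\le L\theta^{3/4}\sqrt r$. By (19), the criteria defining $\widehat m$ and $\widetilde m$ differ on $\mathcal N$ by at most $L\theta^{3/4}\sqrt r\ln n$.

By Lemma 5(d), $\widehat m=\widetilde m$ outside an event of probability at most $L\theta^{1/2}(\ln n)^2$. On that event, the values of $\Gamma+W$ at the two models still differ by at most $L\sqrt r\ln n$. Replacing $\widehat m$ by $\widetilde m$ in (10) thus costs $o(\sqrt r)$.

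*Step 4: cancellation of the selection bias.* We use $\pi_j$ and $\chi_{jk}$ from Lemma 5. Let $\Gamma^{(i)}$ be $\Gamma$ with $\xi_i$ replaced by an independent variable $\xi_i^*$, as in identity (Z) of Sect. A.7. By (Z), (7) and Lemma 5(a),

$$\mathbb E_XW_{\widetilde m}=2\sum_i\mathbb E_X\Big[\xi_i\sum_jy_{j,i}\,\pi_j(\Gamma)\Big]=2\sum_i\sigma_i^2\,\mathbb E_X\sum_{j,k}\chi_{jk}(\Gamma^{(i)})(y_{j,i}-y_{k,i})^2 .$$

By (7), $\|\Gamma^{(i)}-\Gamma\|_\infty\le L$. Since $\ln n/\kappa\le L\theta^{1/2}$, Lemma 5(c) gives

$$\mathbb E_XW_{\widetilde m}\le(1+L\theta^{1/2})\,2\bar\sigma^2\,\mathbb E_X\sum_{j,k}\chi_{jk}(\Gamma)\|y_j-y_k\|^2+o(1).$$

The matrix $\chi$ is a positive mixture of matrices $qq^\top$, so (12) applies to it. Moreover, $4\bar\sigma^2(r^\circ+L\theta r)\le(1+L\theta^{1/2})\kappa^2$. By Lemma 5(b),

$$\mathbb E_XW_{\widetilde m}\le(1+L\theta^{1/2})\,\kappa^2\,\mathbb E_X\sum_{j,k}\chi_{jk}(\Gamma)+o(1)\le\kappa\,\mathbb E_XT_{\widetilde m}+4\kappa .$$

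The first term on the right is exactly the perturbation paid by the selected model. Evaluating the perturbed criterion at a minimizer of $\Gamma$, which is independent of $T$, we obtain

$$\mathbb E_X[\Gamma_{\widetilde m}+W_{\widetilde m}]\le\mathbb E_X\min(\Gamma+\kappa T)+4\kappa\le\mathbb E_X\min\Gamma+\kappa\big(\sqrt{2\ln M}+4\big).$$

By (11), $\kappa\le2\bar\sigma\sqrt r\,(1+L\theta)$. Combining this with (8), (10) and Step 2,

$$\mathbb E\mathcal R\le2\sqrt2\,(\bar\sigma+\omega)\sqrt{r\ln M}+L\sqrt r .\qquad∎$$

*The homoscedastic variant.* We have $\widehat\sigma^2=P_n\gamma(s)+\min\mathrm{CV}/n$, so Hoeffding's inequality gives $|\widehat\sigma-\sigma|\le\theta$ w.h.p. Using $\widehat\sigma$ changes $\widehat\kappa$ by at most $L\theta\sqrt r$. Every bound on $\widehat\kappa$ used above remains valid.

### A.4. Proof of Thm. 2

By (14) and (19), w.h.p. $\Gamma_{\widehat m}\le\min\Gamma+L\theta\sqrt r+Lr^2/n$. The last term comes from $c_m$ and is absent for $\mathrm{pen}_{\rm loo}$. By (20),

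$$\mathrm{Var}_XW_m=8\sum_{i\ne i'}(\Pi_m)_{ii'}^2\sigma_i^2\sigma_{i'}^2+4\sum_ib_{m,i}^2\sigma_i^2\le8\bar\sigma^2\,\mathbb E_X\|y_m\|^2\le8\bar\sigma^2(1+L\theta)r .$$

The expected maximum of $M$ centered Gaussian variables of variance at most $v$ is at most $\sqrt{2v\ln M}$. Lemma 4 therefore gives $\mathbb E_X\max W\le4\bar\sigma\sqrt{r\ln M}+L\sqrt r$. We conclude by (8) and (10). ∎

### A.5. Proof of Thm. 3

Let $X=(x_0,\dots,x_M)$ be uniform on $[0,1]^{M+1}$, and let $Y\in\{-1,1\}$. Both examples satisfy (Ao) with $a/2$ in place of $a$. By Prop. 1, it suffices to bound $\mathbb E\mathcal R$ from below.

*Proof of (i).* Let $Y$ be a symmetric sign independent of $X$. Model $m\in\{1,\dots,M\}$ cuts the coordinate $x_m$ into $D=\lceil\rho_n\rceil$ equal intervals. Then $s=0$, $r_m=D$ and $U_m=J_m=0$, and $c_m$ does not depend on $m$.

By (19), each penalty in the statement selects a maximizer of $Q$, up to $o(\sqrt D)$. By (18), w.h.p.

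$$\mathcal R=\max Q+\max(-Q)+o(\sqrt D).$$

For $j\ne k$, let $N_{\lambda\lambda'}$ count the points in the intersection of cell $\lambda$ of model $j$ and cell $\lambda'$ of model $k$. By Bernstein's inequality, w.h.p.

$$\mathrm{tr}(\Pi_j\Pi_k)=\sum_{\lambda,\lambda'}\frac{N_{\lambda\lambda'}^2}{N_\lambda N_{\lambda'}}\le\frac{LD^2}{n}\max N_{\lambda\lambda'}\le\frac{LD^2}n\Big(\frac n{D^2}+\ln n\Big)=o(D).$$

The diagonal of $\Pi_j$ has squared Frobenius norm $\sum_\lambda1/N_\lambda=o(D)$. Hence

$$\mathrm{Var}_X(Q_j-Q_k)=2\|\Pi_j^\circ-\Pi_k^\circ\|_F^2=(4+o(1))D.$$

The Sudakov–Fernique inequality states that the expected maximum of a centered Gaussian vector is nondecreasing in the variances of its increments. Compare with independent variables of variance $(2-o(1))D$, and use Lemma 4. This gives $\mathbb E_X\max(\pm Q)\ge(2-o(1))\sqrt{D\ln M}$, which proves (i).

*Proof of (ii).* Let $D=\lceil\ln n\rceil$, $\eta=D\sqrt{6\rho_n/n}\to0$ and $s^0=\eta x_0$. Model $j$ is generated by

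$$K_j=\lfloor Dx_0+x_j\rfloor\in\{0,\dots,D\}.$$

Its cells have probability at least $1/(2D)$. Put $e_j=s^0-\mathbb E[s^0\mid K_j]$.

Since $\mathbb P(K_j=k\mid x_0)=(1-|Dx_0-k|)_+$, we have $\mathbb E[Dx_0\mid K_j=k]=k$ for $0<k<D$. Thus

$$e_j=\frac\eta D\Big(Dx_0-K_j+O(1)\mathbf 1_{K_j\in\{0,D\}}\Big).$$

Given $x_0$, the variables $Dx_0-K_j$ are centered and independent. Their unconditional variance is $1/6$. Therefore $B=\mathbb Ee_j^2$, which does not depend on $j$, satisfies $nB\sim\rho_n$, and $\mathbb Ee_je_k=o(B)$ for $j\ne k$.

Fix $\varepsilon\in(0,1)$ and put $t=(1-\varepsilon)\sqrt{2\ln M/(nB)}\to0$. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the sample with regression functions $s^0$ and $s^0-te_j$. These functions are bounded by $2\eta$, so (An) holds and $\omega\to0$.

Under $\mathbb P_j$, model $j$ has bias $(1-t)^2B$. Any other model $k$ has bias at least $B-2t\,\mathbb Ee_je_k=B-o(tB)$. In particular $r\sim\rho_n$. By (T), $np_1(j)\le L\ln n$ w.h.p. Hence, w.h.p. on $\{\widehat m\ne j\}$,

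$$\mathcal R\ge(2-o(1))\,tnB=(1-\varepsilon)(2\sqrt2-o(1))\sqrt{\rho_n\ln M}.\tag{13}$$

For two signs with means $u,u'\to0$, the Kullback–Leibler divergence is $(1+o(1))(u-u')^2/2$, and the log-likelihood ratio is $O(|u-u'|)$. Under $\mathbb P_j$, the variable $\ln(d\mathbb P_j/d\mathbb P_0)$ therefore has mean $(1+o(1))(1-\varepsilon)^2\ln M$ and variance $O(\ln M)$. By Chebyshev's inequality, it exceeds $(1-\varepsilon)\ln M$ with probability $o(1)$. For any rule,

$$\frac1M\sum_j\mathbb P_j(\widehat m=j)\le\frac{M^{1-\varepsilon}}M\sum_j\mathbb P_0(\widehat m=j)+o(1)=o(1).$$

So for some $j$, (13) holds with $\mathbb P_j$-probability $1-o(1)$. Since $\mathcal R\ge0$, letting $\varepsilon\to0$ slowly enough completes the proof. ∎

### A.6. Concentration inequalities used in the main proofs

Besides the inequalities of Bernstein, Hoeffding and McDiarmid [BLM13], we use three known facts. Let $\zeta\in\mathbb R^n$ have independent centered coordinates bounded by $2A$. Let $C$ be a fixed matrix and $z$ a fixed vector.

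- **(T)** W.h.p., $\big|\|C\zeta+z\|-(\mathbb E\|C\zeta+z\|^2)^{1/2}\big|\le L\|C\|_{\rm op}\sqrt{\ln n}$. This is Talagrand's inequality for convex Lipschitz functions [Tal96].
- **(HW)** W.h.p., $|\langle\zeta,C\zeta\rangle-\mathbb E\langle\zeta,C\zeta\rangle|\le L(\|C\|_F\sqrt{\ln n}+\|C\|_{\rm op}\ln n)$. This is the Hanson–Wright inequality [RV13].
- **(NA)** Multinomial counts satisfy $\mathbb E\prod f_\lambda(N_\lambda)\le\prod\mathbb Ef_\lambda(N_\lambda)$ for nonnegative $f_\lambda$ that are monotone in the same direction [JP83]. Hoeffding's inequality thus applies to sums of bounded functions of the counts that are monotone in the same direction.

"Given the cells" means conditionally on which cell of model $m$ contains each $X_i$. Under this conditioning, each of $\xi$, $b_m$ and $\xi+b_m$ has independent centered coordinates bounded by $2A$.

**Proposition 2.** *W.h.p., every model without an empty cell satisfies*

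$$|U_m|+|J_m|+|np_2(m)-V_m|\le L\sqrt{r_m\ln n},\qquad|n\mathbb Ep_2(m)-V_m|\le L\ln n,\tag{14}$$

$$\|\widehat s_m-s\|^2\le(1+\theta)r_m,\tag{15}$$

$$n\ell(s,\widehat s_m)\ge(1+\theta/2)\,r\quad\text{if }m\notin\mathcal N.\tag{16}$$

*If moreover all its counts are at least 2, then*

$$|\mathrm{CV}_m-\nu_m|\le L\sqrt{r_m\ln n},\qquad\nu_m:=r_m+\sum_{\lambda\in\Lambda_m}\frac{v_\lambda}{N_\lambda-1}.\tag{17}$$

*Proof.* Bernstein's inequality controls $U_m$ and $J_m$. Given the cells, $np_2=\|\Pi_m(\xi+b_m)\|^2$ has mean $V_m$, and (T) applies.

Next, $n\mathbb Ep_2=\sum v_\lambda\mathbb P(N_\lambda>0)$. By (NA), the probability that no cell is empty is at most $\exp(-\sum\mathbb P(N_\lambda=0))$. So w.h.p. every model without an empty cell has $\sum\mathbb P(N_\lambda=0)\le L\ln n$. This proves (14).

For (15), write $\|\widehat s_m-s\|^2\le\|\Pi_m\xi\|^2+\|b_m\|^2$. Given the cells, the first term has mean at most $V_m$. Apply (T) and the bound on $U_m$.

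Let $z_\lambda$ be the value of $\widehat s_m-s_m$ on $I_\lambda$, and put $w_\lambda=np_\lambda/N_\lambda$. Then

$$np_2=\sum N_\lambda z_\lambda^2,\qquad np_1=\sum w_\lambda N_\lambda z_\lambda^2 .$$

If $r_m\le r(\ln n)^2$, then (Ar) and Bernstein's inequality give $|w_\lambda-1|\le L\sqrt{r_m\ln n/n}=o(\theta)$. Hence $n\ell(s,\widehat s_m)=r_m(1+o(\theta))$. For the other models, $np_\lambda\ge c_{\rm r}$ and $N_\lambda\le2np_\lambda+L\ln n$, so $w_\lambda\ge1/(L\ln n)$. Hence $n\ell(s,\widehat s_m)\ge r_m/(L\ln n)\ge2r$. This proves (16).

Given the cells, $\widehat v_\lambda$ is unbiased, and changing one response changes it by at most $L/N_\lambda$. By McDiarmid's inequality,

$$\Big|n\,\mathrm{pen}_{\rm loo}(m)-2V_m-\sum\frac{v_\lambda}{N_\lambda-1}\Big|\le L\Big(\ln n\sum\frac1{N_\lambda}\Big)^{1/2}.\tag{$*$}$$

With (6) and (14), this gives (17). ∎

**Proposition 3.** *For $m\in\mathcal N$ there are numbers $c_m\in[0,Lr^2/n]$, depending only on $n$ and $(p_\lambda,v_\lambda)_{\lambda\in\Lambda_m}$, with the following property. W.h.p., every $m\in\mathcal N$ has all its counts at least 2 and satisfies*

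$$n\ell(s,\widehat s_m)=r_m+c_m+Q_m+O(\theta\sqrt r),\qquad|Q_m|\le L\sqrt{r\ln n},\tag{18}$$

$$nP_n(\gamma(\widehat s_m)-\gamma(s))=\Gamma_m-2V_m-c_m+O(\theta\sqrt r),\qquad\mathrm{CV}_m=\Gamma_m+O(\theta\sqrt r),\tag{19}$$

$$\|y_m-(\widehat s_m-s)\|\le\theta\sqrt r,\qquad\mathbb E_X\|y_m\|^2\le(1+L\theta)r.\tag{20}$$

*Proof.* We drop the index $m$ and put $u=(1+r/\sqrt n)(\ln n)^2=o(\theta\sqrt r)$. By (Ar), $np_\lambda\ge n/(Lr)\ge n^a/L$. So w.h.p. $N_\lambda\ge np_\lambda/2\ge2$ and $\sum1/N_\lambda\le Lr^2/n$.

*Expansion of $p_2$.* We have

$$np_2=Q+\sum_i\Pi_{ii}\xi_i^2+\|\Pi b\|^2+2\langle\Pi b,\xi\rangle .$$

Given the cells, the means of the second and third terms add up to $V$. The mean of the third is $\sum\mathrm{Var}(s(X)\mid X\in I_\lambda)\le LD\,\ell(s,s_m)\le Lr^2/n$. By Hoeffding's inequality and (T), both terms are within $Lu$ of their means, and $\|\Pi b\|\le L(r/\sqrt n+\sqrt{\ln n})$. Hoeffding's inequality given the design then bounds the last term by $Lu$. Thus $np_2=V+Q+O(u)$. With (14), this bounds $|Q|$.

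*Expansion of $p_1$.* Since $|w_\lambda-1|\le L\sqrt{r\ln n/n}$, (HW) given the cells yields

$$np_1-np_2=\sum(w_\lambda-1)v_\lambda+O(u).$$

*Definition of $c_m$.* Let $\bar N_\lambda$ be $N_\lambda$ clipped to the interval $np_\lambda\pm\sqrt{np_\lambda}\ln n$, so that $\bar N_\lambda=N_\lambda$ w.h.p. Set $c_m=\sum v_\lambda\,\mathbb E[1/(\bar N_\lambda-1)]$.

If $N\sim\mathrm{Bin}(n,p)$ and $N'\sim\mathrm{Bin}(n-1,p)$, then

$$\mathbb E\Big[\frac N{N-1}\mathbf 1_{N\ge2}\Big]=\mathbb E\Big[\frac{np}{N'}\mathbf 1_{N'\ge1}\Big].$$

Take $p=p_\lambda$, and write $N$ as $N'$ plus an independent Bernoulli variable. Replacing $N'$ by $N$ on the right costs $O(np\cdot p\cdot(np)^{-2})=O(1/n)$. Therefore

$$\mathbb E[np_\lambda/\bar N_\lambda]-1=\mathbb E[1/(\bar N_\lambda-1)]+O(1/n).$$

Both $np_\lambda/\bar N_\lambda$ and $1/(\bar N_\lambda-1)$ are nonincreasing in $N_\lambda$, with oscillation at most $L\sqrt{r/n}\ln n$. By (NA), w.h.p.

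$$\sum(w_\lambda-1)v_\lambda=c_m+O(u),\qquad\sum\frac{v_\lambda}{N_\lambda-1}=c_m+O(u).$$

These expansions, with (6) and $(*)$, prove (18) and (19).

Finally, $\widehat s_m-s-y_m=\Pi b+(\Pi-\Pi^\circ)\xi$ has norm $O(u)$. With (15) and (T), this proves (20). ∎

### A.7. Additional results needed

We use the zero-bias identity of Goldstein and Reinert [GR97].

- **(Z)** If $\xi$ is centered, has variance $\sigma^2>0$ and satisfies $|\xi|\le2A$, there is a variable $\xi^*$ with $|\xi^*|\le2A$ such that $\mathbb E[\xi f(\xi)]=\sigma^2\mathbb Ef'(\xi^*)$ for every $C^1$ function $f$.

**Lemma 4.** *Fix a design such that $\mathbb E_X\|y_m\|^2\le2r$ on $\mathcal N$. Let $Z=\alpha Q+\alpha'J$ with $|\alpha|,|\alpha'|\le2$, and let $G$ be a centered Gaussian vector with the same conditional covariance. For every $x\in\mathbb R^{\mathcal N}$,*

$$|\mathbb E_X\max(x+Z)-\mathbb E_X\max(x+G)|\le Lr^{1/3}\ln n .$$

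*By a change of signs, the same holds for minima.*

*Proof.* Let $\beta=r^{-1/3}$, $f(z)=\beta^{-1}\ln\sum_je^{\beta(x_j+z_j)}$ and $q=\nabla f$. Then $0\le f(z)-\max(x+z)\le r^{1/3}\ln M$, and $\partial_kq_j=\beta(q_j\mathbf 1_{j=k}-q_jq_k)$.

Put $\widetilde Z=\alpha Q/2+\alpha'J$, and write $\partial_i$ for $\partial/\partial\xi_i$. Then $Z=\sum_i\xi_i\partial_i\widetilde Z$. The vectors $\partial_iZ$ and $\partial_i\widetilde Z$ have bounded coordinates and do not depend on $\xi_i$.

Take $G$ independent of $\xi$, and let $Z(t)=\sqrt tZ+\sqrt{1-t}\,G$. By (Z) and Gaussian integration by parts,

$$\frac d{dt}\mathbb E_Xf(Z(t))=\frac\beta4\,\mathbb E_X\sum_{j,k}\Big[\sum_i\sigma_i^2q_j^{(i)}q_k^{(i)}\,\partial_i(\widetilde Z_j-\widetilde Z_k)\,\partial_i(Z_j-Z_k)-q_jq_k\mathrm{Var}_X(Z_j-Z_k)\Big].$$

Here $q$ is evaluated at $Z(t)$, and $q^{(i)}$ at the same point with $\xi_i^*$ in place of $\xi_i$.

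We have $q_j^{(i)}=q_j(1+O(\beta))$. By (T), the gradients of $Z_j$ and $\widetilde Z_j$ have squared norm at most $Lr$ w.h.p. Replacing $q^{(i)}$ by $q$ therefore costs $O(\beta^2r)$.

The sum $\sum_i\sigma_i^2\partial_i(\widetilde Z_j-\widetilde Z_k)\partial_i(Z_j-Z_k)$ has mean $\mathrm{Var}_X(Z_j-Z_k)$, again by (Z). It is a scalar product of two affine functions of $\xi$. By polarization and (T), it is within $L\sqrt{r\ln n}$ of its mean w.h.p.

The derivative is thus $O(\beta^2r+\beta\sqrt{r\ln n})=O(r^{1/3})$. Integrate over $t\in(0,1)$. ∎

**Lemma 5.** *For $\kappa>0$ and $x\in\mathbb R^{\mathcal N}$, let $\widehat\jmath$ minimize $x_j+\kappa T_j$, and put $\pi_j(x)=\mathbb P(\widehat\jmath=j)$. There is a matrix $\chi(x)$ such that, for $n$ large and $0\le\Delta\le\kappa/\ln n$, the following hold.*

*(a) For every vector $z$, $\ \sum_{j,k}z_jz_k\,\partial_k\pi_j=-\frac12\sum_{j,k}\chi_{jk}(z_j-z_k)^2$.*

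*(b) The matrix $\chi$ is a positive mixture of matrices $qq^\top$, with $q$ a probability vector, and*

$$\sum_{j,k}\chi_{jk}\le\frac{3+\mathbb ET_{\widehat\jmath}}\kappa\le\frac{L\ln n}\kappa .$$

*(c) If $\|x'-x\|_\infty\le\Delta$, then $\chi_{jk}(x')\le(1+L\Delta\ln n/\kappa)\,\chi_{jk}(x)+e^{-n}/\kappa$.*

*(d) The two smallest coordinates of $x+\kappa T$ are within $\Delta$ of each other with probability at most $L\Delta\ln n/\kappa$.*

*(e) We have $\mathbb ET_m\le\sqrt{2\ln M}$. Also, $\max_m|T_m|\le L\ln n$ both w.h.p. and in expectation.*

*Proof.* We have $\mathbb P(T_m>t)=e^{-H(t)}$ with $H=e^g/M$. The hazard rate $h=H'$ is continuous and increasing, and

$$h'/h=g'+g''/g'\le2+t_+ .$$

For $t\ge0$, $\mathbb P(\min T_m<-t)\le MH(-t)=e^{-t}$. These tails give the bounds on $\max|T_m|$. Since $g^{-1}$ is concave and increasing, $\mathbb ET_m\le g^{-1}(\ln M)\le\sqrt{2\ln M}$. This proves (e).

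Put $\tau_j=(t-x_j)/\kappa$ and $F(t)=\exp(-\sum_jH(\tau_j))$. The pair formed by $\widehat\jmath$ and the minimal value has density $\kappa^{-1}h(\tau_j)F(t)$. Define

$$\chi_{jk}=\kappa^{-2}\int h(\tau_j)h(\tau_k)F(t)\,dt .$$

For $k\ne j$, differentiation gives $\partial_k\pi_j=\chi_{jk}$. Adding a constant to all coordinates of $x$ leaves $\pi$ unchanged, so $\partial_j\pi_j=-\sum_{k\ne j}\chi_{jk}$. This proves (a).

The mixture property is clear from the definition. Since $F'=-\kappa^{-1}F\sum_jh(\tau_j)$, integration by parts gives

$$\sum_{j,k}\chi_{jk}=\kappa^{-2}\int\sum_jh'(\tau_j)F\,dt=\kappa^{-1}\,\mathbb E\,\frac{h'}h(T_{\widehat\jmath})\le\kappa^{-1}\big(2+\mathbb E(T_{\widehat\jmath})_+\big).$$

The lower tail bound above shows that $\mathbb E(-T_{\widehat\jmath})_+\le1$, and (b) follows.

For (c), use $F_{x'}(t)\le F_x(t-\Delta)$ and the monotonicity of $h$ to get

$$\chi_{jk}(x')\le\kappa^{-2}\int h(\tau_j+2\Delta/\kappa)\,h(\tau_k+2\Delta/\kappa)\,F_x(t)\,dt .$$

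Where $\tau_j\vee\tau_k\le\ln n$, the shifts multiply the integrand by at most $\exp(4\Delta(3+\ln n)/\kappa)\le1+L\Delta\ln n/\kappa$. The remaining region contributes at most

$$\kappa^{-1}\int_{\ln n}^\infty h(\tau+1)^2e^{-H(\tau)}\,d\tau\le e^{-n}/\kappa,$$

because $H(\tau)\ge e^{\tau^2/3}$ there, by (P1).

Finally, let $\mathbf e_j$ be the $j$-th coordinate vector. The probability in (d) equals

$$\sum_j\big(\pi_j(x)-\pi_j(x+\Delta\mathbf e_j)\big)=\sum_j\int_0^\Delta\sum_{k\ne j}\chi_{jk}(x+v\mathbf e_j)\,dv,$$

and (b) and (c) bound it as stated. ∎
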